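# Penalization of Upper-Level Control Constraints in Elliptic MPECs Need Not Produce M-Stationarity Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stationarity conditions for control-constrained elliptic mathematical programs with equilibrium constraints (MPECs) can be derived by penalizing the control constraint and passing to the limit in the strong stationarity systems of the penalized problems. The limits are C-stationarity multipliers. We show that in space dimensions two and three this conclusion cannot be improved to M-stationarity, even along global minimizers. We construct a tracking-type problem for the obstacle problem of the Laplacian on a ball, with a $C^2$ obstacle, a bounded target and a Lipschitz upper control bound. Its solution is unique, satisfies a global quadratic growth condition, and has an M-stationarity multiplier. Nevertheless, for every sequence of penalty parameters tending to infinity and every choice of global minimizers, every weak accumulation point of the penalized multipliers violates the M-stationarity conditions. No subsequence of the adjoint states converges strongly in $H^1_0$ or in capacity. The same data have these properties for the virtual control regularization.

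## 1 Introduction

Hintermüller, Mordukhovich and Surowiec [7] compared several ways of deriving multiplier-based optimality conditions for elliptic MPECs with control constraints. Their most selective system comes from a hybrid method, in which the control constraint is penalized and the variational inequality is left intact. The solutions of the penalized problems are strongly stationary, and their multipliers converge weakly along subsequences [7, Theorems 4.3 and 4.8]. In finite dimensions, limits of strong stationarity multipliers automatically satisfy the sign conditions of M-stationarity. It is natural to ask whether the hybrid method reaches this level in function space as well. We show that it does not.

We work with problem (44) of [7] for the Laplacian:

$$\min\ J(u):=\tfrac12\|S(u)-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{over } u\in U_{ad}:=\{u\in L^2(\Omega)\mid u\le b \text{ a.e.}\}.\tag{1}$$

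Here $y=S(u)$ solves $-\Delta y+N_M(y)\ni u$, where $N_M$ is the normal cone to $M:=\{y\in H_0^1(\Omega)\mid y\ge\psi\}$. The domain $\Omega\subset\mathbb R^n$, $n\le3$, is bounded and smooth. Moreover, $\alpha>0$, $y_d\in L^2(\Omega)$, $b\in L^\infty(\Omega)$, and $\psi\in H^2(\Omega)$ with $\psi|_{\partial\Omega}\le0$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$, and $\varphi^\pm:=\max(\pm\varphi,0)$. The polar of a cone $\mathcal K$ is $\mathcal K^-$, and "q.e." means up to a set of capacity zero. A state $y=S(u)$ has the contact set $\mathcal A(y):=\{y=\psi\}$, the contact force $\lambda:=-\Delta y-u$, and the critical cone

$$\mathcal K(y,\lambda):=\{\varphi\in H_0^1(\Omega)\mid \varphi\ge0\text{ q.e. on }\mathcal A(y),\ \lambda\varphi=0\text{ a.e.}\}.$$

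Let $\bar u$ solve (1), and fix $\kappa\ge0$. We study the following two approximations as $\gamma\to\infty$:

$$\min\ J(u)+\tfrac\gamma2\|(u-b)^+\|^2+\tfrac\kappa2\|u-\bar u\|^2\quad\text{over }u\in L^2(\Omega),\tag{P}$$

$$\min\ \tfrac12\|S(u+v)-y_d\|^2+\tfrac\alpha2\|u\|^2+\tfrac\gamma2\|v\|^2+\tfrac\kappa2\|u-\bar u\|^2\quad\text{over }(u,v)\in U_{ad}\times L^2(\Omega).\tag{V}$$

For $\kappa=0$, problem (P) is the penalization (45) of [7]. Problem (V) is a virtual control regularization of the type used by G. Wachsmuth [12]. The argument of $S$, which is $u$ in (P) and $u+v$ in (V), is called the *load* and denoted by $\tilde u$.

We use the signs of [7] and the quasi-everywhere form of the stationarity concepts from [5, 12].

**Definition 1.1 (C- and M-Multipliers).** Let $\bar u\in U_{ad}$ have state $\bar y$ and contact force $\bar\lambda$. A pair $(\bar p,\bar r)\in H_0^1(\Omega)\times H^{-1}(\Omega)$ is a *C-multiplier* if

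$$-\Delta\bar p=\bar y-y_d+\bar r,\qquad-\alpha\bar u-\bar p\in N_{U_{ad}}(\bar u),\qquad\bar\lambda\bar p=0\text{ a.e.},$$

$$\bar r=0\text{ on }\Omega\setminus\mathcal A(\bar y),\qquad\langle\bar r,\xi^2\bar p\rangle\le0\quad\forall\xi\in C^1(\overline\Omega).$$

It is an *M-multiplier* if, in addition, there are sets $\mathcal A_0\subset\mathcal A_1\subset\mathcal A(\bar y)$ such that $\bar p\in\hat{\mathcal K}$ and $\bar r\in\hat{\mathcal K}^-$, where

$$\hat{\mathcal K}:=\{\varphi\in H_0^1(\Omega)\mid\varphi=0\text{ q.e. on }\mathcal A_0,\ \varphi\ge0\text{ q.e. on }\mathcal A_1\}.$$

We say that $(\bar p,\bar r)$ has a *defect* on an open set $O$ if $\bar p\le-c$ a.e. on $O$ for some $c>0$ and $\bar r$ does not vanish on $O$.

An M-multiplier has no defect. Indeed, if $\bar p\le-c$ on $O$, then $\mathcal A_1\cap O$ has capacity zero. Hence $C_c^\infty(O)\subset\hat{\mathcal K}$, and $\bar r=0$ on $O$.

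Strong stationarity can fail under control constraints [11], so M-stationarity is the natural target for these methods. The closest earlier result is due to Wachsmuth [12]. He proved that the limits of his regularized multipliers are M-multipliers if the adjoint states converge in capacity, and gave an example indicating that this hypothesis may be essential. The underlying obstruction is the homogenization effect of Cioranescu and Murat [4]. The same effect makes the limiting normal cone large [6], and it produces capacitary measures in the generalized derivatives of $S$ [9] and in limits of penalizations of the lower-level problem [1].

To our knowledge, none of these constructions produces the obstruction along minimizers of (P) or (V) for one fixed problem. This distinction matters, because minimality does exclude defects when the loads converge at the rate $1/\gamma$ (Proposition 2.3).

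Our main result, Theorem 5.2, gives for $n\in\{2,3\}$ an instance of (1) in which *every* weak limit of the multipliers of global minimizers of (P) or (V) has a defect on one fixed ball. We borrow the critical scaling of small holes from [4]. The new part is a mechanism that forces the global minimizers to create such holes for all large $\gamma$.

Section 2 collects the properties of the approximating multipliers. The data are constructed in Section 3. In Section 4 we estimate the contact force and the optimal values, and in Section 5 we prove the main result. Section 6 discusses its consequences.

## 2 Preliminaries and Limits of Strongly Stationary Multipliers

We use the following standard facts; see [8], [2, Section 6.4] and [3, Theorem 2.2]. For a load in $L^2(\Omega)$, the state belongs to $H^2(\Omega)$, and the contact force is a nonnegative $L^2$-function that vanishes off the contact set. The map $S$ is Lipschitz continuous from $L^2(\Omega)$ to $L^\infty(\Omega)$. It is Lipschitz continuous and directionally differentiable from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$. With $\mathcal K$ the critical cone, $z=S'(\tilde u;h)$ is characterized by

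$$z\in\mathcal K,\qquad h+\Delta z\in\mathcal K^-,\qquad\langle h+\Delta z,z\rangle=0.\tag{2}$$

Problems (P) and (V) have global minimizers because $L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$. Quantities belonging to such a minimizer carry the index $\gamma$, and $\mathcal K_\gamma:=\mathcal K(y_\gamma,\lambda_\gamma)$. Its multipliers are

$$p_\gamma:=\begin{cases}-\alpha u_\gamma-\kappa(u_\gamma-\bar u)-\gamma(u_\gamma-b)^+&\text{for (P)},\\-\gamma v_\gamma&\text{for (V)},\end{cases}\qquad r_\gamma:=-\Delta p_\gamma-(y_\gamma-y_d).$$

The next two statements are essentially known [7, 8, 12]. We include the short proofs in the form needed here.

**Proposition 2.1 (Strong Stationarity of the Approximations).** We have $p_\gamma\in\mathcal K_\gamma$ and $r_\gamma\in\mathcal K_\gamma^-$. Moreover,

$$\min(u_\gamma,b)=\min\Big(\frac{\kappa\bar u-p_\gamma}{\alpha+\kappa},\,b\Big),\tag{3}$$

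$$-\Delta p_\gamma^\pm\le|y_\gamma-y_d|\quad\text{in the sense of distributions}.\tag{4}$$

*Proof.* Varying $u$ in (P), or $v$ in (V), gives $(y_\gamma-y_d,S'(\tilde u_\gamma;h))\ge(p_\gamma,h)$ for all $h\in L^2(\Omega)$. Applied to $\pm h$, this shows that $|(p_\gamma,h)|\le C\|h\|_{H^{-1}}$. Hence $p_\gamma\in H_0^1(\Omega)$, and the inequality extends to $h\in H^{-1}(\Omega)$. By (2), the choices $h\in\mathcal K_\gamma^-$ and $h=-\Delta\varphi$ with $\varphi\in\mathcal K_\gamma$ give the two inclusions.

For (P), formula (3) follows from the definition of $p_\gamma$. For (V), it follows by varying $u$ with $u+v$ fixed.

Finally, let $0\le\xi\in C_c^\infty(\Omega)$. The functions $\pm\xi\min(jp_\gamma^\pm,1)$ belong to $\mathcal K_\gamma$. Testing $r_\gamma$ with them, dropping the nonnegative term containing $|\nabla p_\gamma|^2$, and letting $j\to\infty$ yields (4). ∎

**Lemma 2.2 (Passage to the Limit).** Let $u_\gamma\to\bar u$ and $\tilde u_\gamma\to\bar u$ in $L^2(\Omega)$ along a sequence $\gamma\to\infty$. Then $(p_\gamma,r_\gamma)$ is bounded in $H_0^1(\Omega)\times H^{-1}(\Omega)$. If it converges weakly to $(\bar p,\bar r)$, then this pair is a C-multiplier, and for all $\xi\in C^1(\overline\Omega)$,

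$$-\Delta\bar p^\pm\le|\bar y-y_d|,\qquad\limsup\|\nabla(\xi(p_\gamma-\bar p))\|^2\le-\langle\bar r,\xi^2\bar p\rangle.\tag{5}$$

*Proof.* Since $\xi^2p_\gamma\in\mathcal K_\gamma$, we have $\langle r_\gamma,\xi^2p_\gamma\rangle\le0$. The case $\xi=1$ gives boundedness.

Next, $y_\gamma\to\bar y$ uniformly, $\lambda_\gamma\to\bar\lambda$ in $H^{-1}(\Omega)$, and $p_\gamma\to\bar p$ in $L^2(\Omega)$. We may therefore pass to the limit in the adjoint equation, in (3) and (4), in $(\lambda_\gamma,\xi p_\gamma)=0$, and in the relation $r_\gamma=0$ on $\Omega\setminus\mathcal A(y_\gamma)$. The remaining assertions follow from

$$\|\nabla(\xi(p_\gamma-\bar p))\|^2=\langle r_\gamma-\bar r,\xi^2(p_\gamma-\bar p)\rangle+o(1)=\langle r_\gamma,\xi^2p_\gamma\rangle-\langle\bar r,\xi^2\bar p\rangle+o(1).\qquad∎$$

The following result identifies two situations that any counterexample has to avoid.

**Proposition 2.3 (Two Cases without Defect).** In the setting of Lemma 2.2, suppose that $n=1$ or that $\gamma(\tilde u_\gamma-\bar u)$ is bounded in $L^2(\Omega)$. Then $(\bar p,\bar r)$ has no defect.

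*Proof.* Let $\bar p\le-c<0$ on an open set $O$. If $n=1$, then $p_\gamma\to\bar p$ uniformly. For large $\gamma$ we thus have $p_\gamma<0$ on $O$, so $O\cap\mathcal A(y_\gamma)=\emptyset$ and $r_\gamma=0$ on $O$.

In the second case we may assume that $\gamma(\tilde u_\gamma-\bar u)\to d$ in $H^{-1}(\Omega)$. Put

$$\Theta(h):=\big(\bar y-y_d,\ S'(\bar u;d+h)-S'(\bar u;d)\big)-\langle h,\bar p\rangle.$$

For $h\in L^2(\Omega)$, add $h/\gamma$ to $u_\gamma$ in (P), or to $v_\gamma$ in (V). The control terms of the objective grow by at most $-(p_\gamma,h)/\gamma+(\alpha+\kappa+\gamma)\|h\|^2/(2\gamma^2)$. Using minimality, multiplying by $\gamma$ and passing to the limit gives $\Theta(h)\ge-\frac12\|h\|^2$. Since $\Theta$ is Lipschitz continuous on $H^{-1}(\Omega)$, density yields

$$\liminf_{\theta\downarrow0}\Theta(\theta h)/\theta\ge0\qquad\forall h\in H^{-1}(\Omega).$$

Let $z:=S'(\bar u;d)$, $\nu:=-\Delta z-d$, and $\varphi\in C_c^\infty(O)$ with $0\le\varphi\le1$. Because $\bar\lambda=0$ on $O$, nonnegative functions supported in $O$ lie in the critical cone, so $\nu\ge0$ on $O$. Both $\varphi z$ and $(1-\varphi)z$ lie in the critical cone, so $\langle\nu,\varphi z\rangle=0$.

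By (2), $S'(\bar u;d-\theta\varphi\nu)=z$. The direction $h=-\varphi\nu$ therefore gives $\langle\nu,\varphi\bar p\rangle\ge0$, which forces $\langle\nu,\varphi\rangle=0$. Consequently $S'(\bar u;d-\theta\Delta\varphi)=z+\theta\varphi$, and the direction $h=-\Delta\varphi$ gives $\langle\bar r,\varphi\rangle\le0$. Thus $\bar r\le0$ on $O$. Together with $\langle\bar r,\varphi^2\bar p\rangle\le0$ and $\bar p\le-c$, this implies $\bar r=0$ on $O$. ∎

## 3 Construction of the Data

From now on $n\in\{2,3\}$. We write $x=(x',x_n)$, denote open balls by $B(x,s)$ and $B_s:=B(0,s)$, and set

$$\Omega:=B_2,\qquad D:=B_1.$$

We first describe the idea. Two boundary points of $D$ allow the control to tilt the state about the plane $\{x_n=0\}$ at very little cost. Along this plane the obstacle has three features: a flat stop, layers of pins that accumulate at a set $\Gamma$, and a curved stop. Contact with the stops is expensive, while contact with the pins is slightly rewarded.

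For feasible controls, the curved stop makes the reward unprofitable. A constraint violation of order $1/\gamma$ bends the state away from the curved stop and towards the flat one. The pins then become profitable, but the flat stop keeps the state away from $\Gamma$. A minimizer therefore tilts the state and rests it on a few layers of pins.

### Kernels

Let $G(x,\zeta)$ and $P(x,\zeta)$ be the Green function and the Poisson kernel of $D$, and let $Gf:=\int_DG(\cdot,\zeta)f(\zeta)\,d\zeta$. Put $\Phi(s):=\log(8/s)$ if $n=2$ and $\Phi(s):=1/s$ if $n=3$. Then $0\le G(x,\zeta)\le C\Phi(|x-\zeta|)$, and $G$ is bounded from $L^2(D)$ to $L^\infty(D)$. On $D$ define

$$\zeta_\pm:=\mp\mathbf e_n,\qquad P_\pm:=P(\cdot,\zeta_\pm),\qquad\omega_\pm(x):=(1-|x|^2)\,|x-\zeta_\pm|,$$

$$\rho(x):=\frac{P_-(x)}{P_+(x)}-1=\frac{|x+\mathbf e_n|^n}{|x-\mathbf e_n|^n}-1.$$

Direct calculation shows that $\omega_\pm\in W^{2,\infty}(D)$, that $\partial_n\rho>0$, that $\rho=0$ on $\{x_n=0\}$, and that $0<c\le P_+\le1$ on $B_{1/2}$.

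Uniformly for $|x|\le\frac12$, the quotient $G(x,\zeta)/(1-|\zeta|^2)$ is Lipschitz continuous on $\{\frac34\le|\zeta|\le1\}$, and it equals $\frac12P(x,\zeta)$ on $\partial D$. Hence, for $|x|\le\frac12$,

$$\begin{aligned}\big|G(x,\zeta)-\tfrac12(1-|\zeta|^2)P_\pm(x)\big|&\le C\omega_\pm(\zeta)&&\text{if }\tfrac34\le|\zeta|<1,\\|P(x,\zeta)-P_+(x)|&\le C|\zeta-\zeta_+|&&\text{if }|\zeta|=1.\end{aligned}\tag{6}$$

### Three sites

For a constant $K>0$, let

$$s_0:=K(2+x_1)\,\omega_-,\qquad q_0:=K(2-x_1)\,\omega_+.$$

The functions $P_+$ and $G\omega_\pm$ are even in $x_1$. The functions $G(x_1\omega_\pm)$ are odd in $x_1$ and positive for $x_1>0$. Their $x_1$-derivatives at the origin are positive by Hopf's lemma, and equal by reflection in $x_n$. Thus there is $\nu_0>0$ such that $\partial_1(G\sigma/P_+)(0)=K\nu_0$ for both $\sigma=s_0$ and $\sigma=-q_0$.

Fix a small $L\in(0,\frac14)$, and put $K:=10/(\nu_0L)$ and $m_j:=jL\mathbf e_1$ for $j\in\{-1,0,1\}$. If $L$ is small enough, the values of $G\sigma/P_+$ at $m_j$ and at $0$ differ by $10j$ up to an error below $\frac12$.

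By continuity and the boundedness of $G:L^2\to L^\infty$, we can next fix $R\in(0,L/4)$ with the following property. Let $\sigma=s_0$, or let $\sigma$ be any function with $|\sigma|\le1+\|q_0\|_{L^\infty}$ that equals $-q_0$ outside the three balls $B(m_j,2R)$. Then, for a constant $Z^*$ that depends only on which of these two cases occurs,

$$Z:=G\sigma/P_+-Z^*\quad\text{satisfies}\quad|Z-10j|\le1\ \text{ on }B(m_j,R),\quad j=-1,0,1.\tag{7}$$

Choose $\rho_0>0$ so small that, for $j=\pm1$ and $0\le\theta\le\rho_0$, the set

$$\Sigma_j(\theta):=\{x\in D\mid|x'-m_j'|\le R/2,\ \rho(x)=\theta\}$$

lies in $B(m_j,R)$ and is a graph over all of $\{|x'-m_j'|\le R/2\}$. Averages over these sets are taken with respect to $dx'$. Since $\Phi(|\cdot|)$ is locally integrable on $\mathbb R^{n-1}$, all these averages of $G(\cdot,\zeta)/P_+$, $\zeta\in D$, are bounded by one constant $C_0$.

Now fix $\ell\in(0,R/3)$ so small that

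$$|\rho|\le\rho_0\text{ on }B_{3\ell},\qquad G\ge13C_0\text{ on }B_{3\ell}\times B_{3\ell},\qquad2\int_{\{\xi\in\mathbb R^{n-1}:\,|\xi|<2\ell\}}\Phi(|\xi|)\,d\xi\le2^{-204}.\tag{8}$$

No attempt is made to optimize the numerical constants and exponents.

### The pins

Put $\delta_k:=2^{-40k}$ and $d_k:=\Phi(\delta_k)^{-1/(n-1)}$, and define

$$X_k:=\{a\in D\mid a'\in d_k\mathbb Z^{n-1},\ |a'|\le\ell/2,\ \rho(a)=2^{-k}\},\qquad\Gamma:=\{x_n=0,\ |x'|\le\ell/2\}.$$

We only use $k\ge k_0$, where $k_0$ is so large that $d_k\le\ell$, $X_k\subset B_\ell$, and each of the indicated lattice points $a'$ carries exactly one point of $X_k$. In particular, $\#X_k\ge c\,\Phi(\delta_k)$.

**Lemma 3.1 (Lattice Sums).** For $x\in D$ and $k\ge k_0$,

$$\sum_{a\in X_k,\ |x-a|\ge d_k}\Phi(|x-a|)\le2^{-204}\,\Phi(\delta_k).$$

*Proof.* Let $|x-a|\ge d_k$, and let $\xi$ lie in the $(n-1)$-dimensional cube of side $d_k$ centered at $a'$. Then $|x'-\xi|\le2|x-a|$, so $\Phi(|x-a|)\le2\Phi(|x'-\xi|)$. The cubes do not overlap, have volume $1/\Phi(\delta_k)$, and lie in $\{|\xi|<2\ell\}$. The integral of $\Phi(|x'-\cdot|)$ over this ball is largest for $x'=0$, so (8) gives the claim. ∎

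### The obstacle, the bound and the target

The set

$$F:=\Sigma_{-1}(0)\ \cup\ \Big(\Gamma\cup\bigcup_{k\ge k_0}X_k\Big)\ \cup\bigcup_{0\le\theta\le\rho_0}\Sigma_1(\theta)$$

is a compact subset of $B_{1/2}$. A multiple of the cube of the regularized distance [10, Chapter VI, Theorem 2] is a function $V\in C^2(\mathbb R^n)$ with

$$\operatorname{dist}(\cdot,F)^3\le V\le C\operatorname{dist}(\cdot,F)^3.$$

By patching with $((1-|x|^2)^+)^3$, choose $w\in C^2(\overline\Omega)$ such that

$$w=P_+\,(\rho^{120}+V)\text{ on }B_{1/2},\qquad w\ge c(1-|x|)^3\text{ on }D\setminus B_{1/2},\qquad w=0\text{ on }\Omega\setminus D.$$

The zero set of $w$ in $D$ is $\Sigma_{-1}(0)\cup\Gamma\cup\Sigma_1(0)$.

Modify $q_0$ smoothly inside the balls $B(m_j,2R)$ to obtain a function $q$ with $0\le q\le\|q_0\|_{L^\infty}$ that is constant on each of $B(m_{\pm1},R)$, zero on $B_{2\ell}$, and positive on $D\setminus B_{3\ell}$. Extend $q$ and $s_0$ by zero to $\Omega$. Fix $\chi\in C_c^\infty(B_{3\ell})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{2\ell}$.

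For a last parameter $\varepsilon\in(0,1)$, set

$$p_0:=\varepsilon q-\varepsilon^4\chi,\qquad\bar u:=-\frac{p_0+s_0}\alpha,\qquad b:=\begin{cases}\bar u&\text{in }D,\\|x|-1&\text{in }\Omega\setminus D.\end{cases}$$

Let $g:=-\Delta p_0$ in $D$ and $g:=0$ in $\Omega\setminus D$. Let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y=\bar u$, and put

$$\psi:=\bar y-w,\qquad y_d:=\bar y-g.$$

Then $b$ is Lipschitz continuous, $\psi\in C^2(\overline\Omega)$ vanishes on $\partial\Omega$, and $y_d\in L^\infty(\Omega)$. The control $\bar u$ is feasible, with $S(\bar u)=\bar y$ and $\bar\lambda=0$. We have $|g|\le C\varepsilon$, and $g=0$ on $B_{2\ell}$ and on $B(m_{\pm1},R)$. Green's formula gives

$$(g,z)=(\nabla p_0,\nabla z)+\varepsilon\int_{\partial D}\mu z\,dS\quad\forall z\in H_0^1(\Omega),\qquad\mu(\zeta):=2K(2-\zeta_1)|\zeta-\zeta_+|.\tag{9}$$

In what follows, the positive constants $c$ and $C$ are independent of $\varepsilon$, $\gamma$, $\kappa$ and the controls. The symbol $o(\cdot)$ refers to $\gamma\to\infty$ with all other parameters fixed.

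### A common form of the two objectives

To treat (P) and (V) together, define

$$\begin{aligned}\sigma&:=s_0,&t&:=1/\gamma,&e&:=(u-b)^+-t\sigma&&\text{for (P)},\\\sigma&:=-p_0/\varepsilon,&t&:=\varepsilon/\gamma,&e&:=v-t\sigma&&\text{for (V)},\end{aligned}$$

and let $f:=(b-u)^+1_D$. In both cases (7) holds, $\varepsilon\le\gamma t\le1$, and

$$\tilde u-\bar u=t\sigma+e-f\ \text{ in }D,\qquad f\ge0.\tag{10}$$

Let $z:=S(\tilde u)-\bar y$, and let $\lambda$ be the corresponding contact force. Then

$$-\Delta z=\tilde u-\bar u+\lambda,\qquad z+w\ge0,\qquad\lambda(z+w)=0.$$

In particular, $z\ge0$ on $\partial D$. We introduce the nonnegative quantities

$$\Lambda:=\int_{B_{3\ell}}\lambda\,dx,\qquad\mathcal N:=(s_0,f)+(q,\lambda)+\int_{\partial D}\mu z\,dS,\qquad\mathcal Q:=\tfrac12\|z\|^2+\tfrac{\alpha+\kappa}2\|u-\bar u\|^2.$$

The next identity is an expansion of the kind used in [3, Lemma 3.1].

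**Lemma 3.2 (Exact Expansion).** The objective of (P) or (V) equals $J(\bar u)-\frac\gamma2\|t\sigma\|^2+\mathcal E$, where

$$\mathcal E=\tfrac\gamma2\|e\|^2+\mathcal Q+\mathcal L,\qquad\mathcal L:=(s_0,f)+(p_0,\lambda)+\varepsilon\int_{\partial D}\mu z\,dS.$$

For $u\in U_{ad}$ and $\tilde u=u$, we have $J(u)=J(\bar u)+\frac12\|z\|^2+\frac\alpha2\|u-\bar u\|^2+\mathcal L$. In all cases,

$$\varepsilon\mathcal N-\varepsilon^4\Lambda\ \le\ \mathcal L\ \le\ \mathcal N-\varepsilon^4\int_{B_{2\ell}}\lambda\,dx.\tag{11}$$

*Proof.* By (9) and $\alpha\bar u+p_0=-s_0$, the linear terms in the expansion about $(\bar u,\bar y)$ are

$$(g,z)+\alpha(\bar u,u-\bar u)=\varepsilon\int_{\partial D}\mu z\,dS+(p_0,\lambda)+(p_0,\tilde u-u)-(s_0,u-\bar u).$$

This equals $\mathcal L-(s_0,(u-b)^+)$ for (P) and $\mathcal L+(p_0,v)$ for (V). Completing the square with the penalty term gives the identities. The bounds (11) follow from the definition of $p_0$. ∎

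## 4 Global Optimality via Estimates of the Contact Force

The following lemma expresses the effect of the two stops. It does not assume optimality.

**Lemma 4.1 (Size and Location of the Contact Force).** Let $\sigma$ be one of the two functions above. Let a load satisfy (10) with some $t\ge0$ and $e,f\in L^2(\Omega)$, and put $\mathcal R:=\mathcal N+\|e\|$.

(i) We have $C_0\Lambda\le t+C\mathcal R$.

(ii) There is $c_1>0$ such that the following holds whenever $t>0$, $\mathcal R\le c_1t$ and $f=0$ on $B_{3/4}$. We have $G(\lambda1_{B_{3\ell}})\le Ct$ in $D$, and there is $\theta_*\ge0$ such that every contact point $x\in B_{3\ell}$ satisfies

$$0<\tfrac1{16}\min(\theta_*,\rho_0)\le\rho(x)\le\theta_*,\qquad\operatorname{dist}(x,F)\le\theta_*^{40}.\tag{12}$$

*Proof.* Let $\lambda^\circ:=\lambda1_{B_{3/4}}$ and $f^\circ:=f1_{B_{3/4}}$. Define

$$\tau:=\tfrac12\int_{D\setminus B_{3/4}}(1-|\zeta|^2)f\,d\zeta\ge0,\qquad\beta:=\int_{\partial D}z\,dS+\tfrac12\int_{D\setminus B_{3/4}}(1-|\zeta|^2)\lambda\,d\zeta-\tau+tZ^*,$$

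as well as $T(\theta):=\tau\theta-\theta^{120}$ and $T^*:=\max_{[0,\rho_0]}T$.

In $D$, the function $z$ is the Poisson integral of its boundary values plus $G(t\sigma+e-f+\lambda)$. We apply (6) to the boundary values and to the parts of $f$ and $\lambda$ in $D\setminus B_{3/4}$, where $s_0\ge K\omega_-$ and $q\ge K\omega_+$. This gives

$$\left|\frac{z+w-G\lambda^\circ+Gf^\circ}{P_+}-\big(\beta-T(\rho)+V+tZ\big)\right|\le C\mathcal R\quad\text{on }B_{1/2}.\tag{13}$$

The positivity of $s_0$ and $q$ also gives

$$\int f^\circ\,dx\le C\mathcal N,\qquad\int\lambda^\circ\,dx\le\Lambda+C\mathcal N.\tag{14}$$

We average (13) over $\Sigma_{-1}(0)$ and over $\Sigma_1(\theta)$, where $T(\theta)=T^*$. On these sets $V=0$. Using $z+w\ge0$, $Gf^\circ\ge0$, (7) and (14), we obtain

$$\beta\ge\max(9t,\ T^*-11t)-C_0\Lambda-C\mathcal R.\tag{15}$$

At a contact point in $B_{3\ell}$ we have $z+w=0$ and $Z\ge-1$. Hence

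$$\frac{G\lambda^\circ-Gf^\circ}{P_+}\le T(\rho)-V-\beta+t+C\mathcal R.\tag{16}$$

By (8), $T(\rho)\le T^*$ on $B_{3\ell}$. Since $P_+\le1$, inequalities (15) and (16) imply

$$G(\lambda1_{B_{3\ell}})-Gf^\circ\le12t+C_0\Lambda+C\mathcal R=:H\tag{17}$$

at these points. The function $\varphi:=(G(\lambda1_{B_{3\ell}})-Gf^\circ-H)^+$ belongs to $H_0^1(D)$ and satisfies $\|\nabla\varphi\|^2=(\lambda1_{B_{3\ell}}-f^\circ,\varphi)\le0$. Thus (17) holds throughout $D$.

Averaging (17) over $B_{3\ell}$ and using (8) and (14) yields $13C_0\Lambda\le12t+C_0\Lambda+C\mathcal R$. This proves (i).

Under the assumptions of (ii), the bound on the potential follows from (17) and (i). If $c_1$ is small, then (15), (16) and (i) show that every contact point in $B_{3\ell}$ satisfies

$$T(\rho)-V\ge\max(6t,\ T^*-14t)>\tfrac14T^*\ge0.$$

Put $\theta_*:=\tau^{1/119}$. From $T(\rho)>0$ we get $0<\rho<\theta_*$, and then $\operatorname{dist}(x,F)^3\le V\le\tau\rho\le\theta_*^{120}$. With $\bar\theta:=\min(\theta_*,\rho_0)$, we have $T^*\ge T(\bar\theta/2)\ge\tau\bar\theta/4$. Therefore $\tau\rho\ge T(\rho)\ge\tau\bar\theta/16$, which completes the proof of (12). ∎

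**Proposition 4.2 (Unique Solvability of the MPEC).** If $\varepsilon$ is sufficiently small, then

$$J(u)\ge J(\bar u)+\tfrac\alpha2\|u-\bar u\|^2\qquad\forall u\in U_{ad}.\tag{18}$$

Moreover, $(p_0,-\varepsilon\mu\,dS)$ is an M-multiplier at $\bar u$.

*Proof.* For feasible $u$, relation (10) holds with $t=0$ and $e=0$. Lemma 4.1(i) gives $\Lambda\le C\mathcal N$. By (11), $\mathcal L\ge(\varepsilon-C\varepsilon^4)\mathcal N\ge0$, and Lemma 3.2 yields (18).

The adjoint equation is (9), and $-\alpha\bar u-p_0=s_0\in N_{U_{ad}}(\bar u)$. The measure $-\varepsilon\mu\,dS$ is nonpositive and is carried by $\Omega\setminus D$, where $p_0=0$. Hence Definition 1.1 holds with $\mathcal A_0=\emptyset$ and $\mathcal A_1=\Omega\setminus D$. ∎

We next show that, in the approximating problems, contact with the pins is profitable for every large $\gamma$.

**Lemma 4.3 (Upper Bound for the Optimal Values).** For both (P) and (V) and all sufficiently large $\gamma$, we have $\min\mathcal E\le-c\,\varepsilon^4t$.

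*Proof.* Let $k$ be the largest integer with $2^{-120k}\ge t$, and put

$$\theta:=2^{-k},\qquad\tau:=120\,\theta^{119},\qquad\eta:=\theta^2.$$

Then $t\le\theta^{120}<2^{120}t$ and $\tau\eta=o(t)$. The function $T(s):=\tau s-s^{120}$ attains its maximum over $\mathbb R$ at $\theta$, with value $T^*=119\,\theta^{120}\ge119t$.

*Step 1: A tilted state.* By scaling fixed bump functions, choose nonnegative functions $f_\eta\in C_c^\infty(D\cap B(\zeta_-,\eta))$ and $\vartheta_\eta\in C^\infty(\partial D)$, the latter supported in $B(\zeta_+,\eta)$, such that

$$\tfrac12\int_D(1-|\zeta|^2)f_\eta\,d\zeta=\int_{\partial D}\vartheta_\eta\,dS=1,\qquad\|f_\eta\|_{C^1}+\|\vartheta_\eta\|_{C^3}\le C\eta^{-5}.$$

The number $\beta_+:=\tau+T^*-t(Z^*+5)$ lies in $(0,2\tau)$ for large $\gamma$. Let $\hat z$ solve

$$-\Delta\hat z=t\sigma-\tau f_\eta\ \text{ in }D,\qquad\hat z=\theta^{121}+\beta_+\vartheta_\eta\ \text{ on }\partial D.$$

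Since $\sigma$ is Lipschitz continuous, Schauder estimates give $\|\hat z\|_{C^2(\overline D)}\le C\theta^{109}$. On $D\setminus B_{1/2}$ it follows, for large $\gamma$, that

$$\hat z+w\ge\theta^{121}-C\theta^{109}(1-|x|)+c(1-|x|)^3>0.$$

On $B_{1/2}$, estimate (6) gives, uniformly,

$$(\hat z+w)/P_+=T^*-T(\rho)+V+t(Z-5)+o(t).\tag{19}$$

Hence $\hat z+w\ge-Ct$, and every point with $\hat z+w\le0$ lies within distance $C\theta^{40}$ of $F$. Within this distance of the sets $\Sigma_1(\cdot)$, the right-hand side of (19) is positive because $Z\ge9$. Within this distance of $\Sigma_{-1}(0)$, it is positive because $T(\rho)=o(t)$, $T^*\ge119t$ and $Z\ge-11$. Thus

$$\{\hat z+w\le0\}\subset B_{2\ell}.\tag{20}$$

On the other hand, fix a small constant $c_2\in(0,1)$. On the balls $B(a,c_2\delta_k)$, $a\in X_k$, we have $V\le t$, $T^*-T(\rho)=o(t)$ and $Z\le1$. Therefore $\hat z+w\le-ct$ on these balls.

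*Step 2: The contact force.* Solve the obstacle problem on $D$ with obstacle $-w$ and with the same source and boundary values as $\hat z$. Its solution is $z=\hat z+G\lambda$, where $0\le\lambda\in L^2(D)$. By (20), $\lambda$ vanishes outside $B_{2\ell}$. The maximum principle gives $0\le G\lambda\le Ct$.

Let $\nu$ be the average over $a\in X_k$ of the uniform probability measures on $B(a,c_2\delta_k)$. The potential of each of these measures is at most $C\Phi(\max(|x-a|,\delta_k))$. Only boundedly many $a\in X_k$ satisfy $|x-a|<d_k$. Lemma 3.1 and $\#X_k\ge c\Phi(\delta_k)$ therefore give $G\nu\le C$. Since $G\lambda\ge ct$ on the balls,

$$ct\le\int G\lambda\,d\nu=\int_D\lambda\,G\nu\,dx\le C\int_{B_{2\ell}}\lambda\,dx.\tag{21}$$

*Step 3: Extension to $\Omega$.* The function $G\lambda$ is harmonic in $D\setminus\overline B_{1/2}$ and vanishes on $\partial D$. Hence $z$ has $C^2$-norm at most $C\theta^{109}$ on $\overline D\setminus B_{3/4}$. Extend $z$ across $\partial D$ with a bound of the same order.

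Since $z\ge\theta^{121}$ on $\partial D$, the extension is positive for $1\le|x|\le1+c\theta^{12}$. Multiply it by a radial cutoff that passes from one to zero in this layer, and extend $\lambda$ by zero. We obtain $z\in H^2(\Omega)\cap H_0^1(\Omega)$ with $z+w\ge0$ and $\lambda(z+w)=0$. With $h:=-\Delta z-\lambda$, we thus have

$$\bar y+z=S(\bar u+h),\qquad h=t\sigma-\tau f_\eta\ \text{ in }D,\qquad|z|+|h|\le C\theta^{85}\ \text{ in }\Omega.$$

*Step 4: The cost.* For (P), take $u:=\bar u+h$. For (V), take $(u,v):=(b-\tau f_\eta,\,t\sigma)$ in $D$ and $(u,v):=(\min(h,b),\,(h-b)^+)$ in $\Omega\setminus D$.

In both cases we have $0\le f\le\tau f_\eta$ and $|e|\le Ct\,1_{B(\zeta_-,\eta)}$ in $D$. Outside $D$ we have $e=(h-b)^+$ with $b=|x|-1$, so that $\int_{\Omega\setminus D}e^2\,dx\le C\theta^{255}=o(t^2)$. Since $(q,\lambda)=0$, it follows that

$$\gamma\|e\|^2=o(t),\qquad\mathcal Q=O(\theta^{170})=o(t),\qquad\mathcal N\le C(\tau\eta+\theta^{121})=o(t).$$

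Now (11) and (21) prove the assertion. ∎

## 5 The Limiting Multipliers via a Barrier Argument

Combining the preceding estimates locates the contact set of every global minimizer near the origin.

**Lemma 5.1 (Structure of Global Minimizers).** If $\varepsilon$ is sufficiently small, then arbitrary global minimizers of (P) or (V) have the following properties.

(i) Both $u_\gamma$ and $\tilde u_\gamma$ converge to $\bar u$ in $L^2(\Omega)$, and $\limsup\|p_\gamma-p_0\|\le C\varepsilon^2$.

(ii) For large $\gamma$ we have $\Lambda_\gamma>0$ and

$$\Big|\int_{B_{3\ell}}\lambda_\gamma\varphi\,dx\Big|\le C\Lambda_\gamma\|\nabla\varphi\|\qquad\forall\varphi\in H_0^1(D).\tag{22}$$

(iii) For large $\gamma$ there is a set $I_\gamma$ of at most six integers, with $\min I_\gamma\to\infty$, such that

$$\mathcal A(y_\gamma)\cap B_{3\ell}\subset\bigcup_{k\in I_\gamma}\ \bigcup_{a\in X_k}B(a,2^{200}\delta_k).$$

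*Proof.* Lemmas 3.2, 4.1(i) and 4.3 give

$$\tfrac\gamma2\|e\|^2+\mathcal Q+\varepsilon\mathcal N\le\varepsilon^4(\Lambda_\gamma-ct)\le C\varepsilon^4(t+\mathcal N+\|e\|).$$

In particular, $\Lambda_\gamma\ge ct$. Young's inequality and $1/\gamma\le t/\varepsilon$ yield $\gamma\|e\|^2+\mathcal Q+\varepsilon\mathcal N\le C\varepsilon^4t$ for small $\varepsilon$. Consequently,

$$\mathcal Q\to0,\qquad\gamma\|e\|\le C\varepsilon^2,\qquad\mathcal R\le C\varepsilon^{3/2}t.\tag{23}$$

The difference $p_\gamma-p_0$ equals $-(\alpha+\kappa)(u_\gamma-\bar u)-\gamma e$ for (P) and $-\gamma e$ for (V). In the latter case $v_\gamma=t\sigma+e\to0$. This proves (i), and it follows that $z_\gamma\to0$ uniformly.

By (4) and the maximum principle, $p_\gamma\le C\varepsilon+o(1)$. On $B_{3/4}$ we have $-\alpha b=p_0+s_0\ge c-\varepsilon^4$. Thus $p_\gamma<-\alpha b$ there for small $\varepsilon$ and large $\gamma$. By (3), this implies $f=0$ on $B_{3/4}$. In view of (23), Lemma 4.1(ii) applies. It gives

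$$\int_D|\nabla G(\lambda_\gamma1_{B_{3\ell}})|^2\,dx=\int_{B_{3\ell}}\lambda_\gamma\,G(\lambda_\gamma1_{B_{3\ell}})\,dx\le Ct\Lambda_\gamma\le C\Lambda_\gamma^2,$$

which proves (ii).

The contact set in $B_{3\ell}$ is nonempty because $\Lambda_\gamma>0$. It lies in a shrinking neighborhood of $\Gamma$ because $w=-z_\gamma$ on it. Hence (12) forces $\theta_*\to0$.

Let $x$ be such a contact point and $a$ a nearest point of $F$. By (12), $|x-a|\le\theta_*^{40}$, and therefore $\theta_*/32<\rho(a)<2\theta_*$ for large $\gamma$. It follows that $a\in X_k$ for one of the at most six integers $k$ with $\theta_*/32<2^{-k}<2\theta_*$. For these $k$ we have $\theta_*^{40}<2^{200}\delta_k$, which proves (iii). ∎

We can now prove the main result. Recall that $p_\gamma\to\bar p$ *in capacity* if the capacity of $\{|p_\gamma-\bar p|\ge c\}$ tends to zero for every $c>0$.

**Theorem 5.2 (Every Limiting Multiplier Has a Defect).** Let $n\in\{2,3\}$, $\Omega=B_2$ and $\alpha>0$. There exist an obstacle $\psi\in C^2(\overline\Omega)$ vanishing on $\partial\Omega$, a Lipschitz bound $b$, a target $y_d\in L^\infty(\Omega)$, a ball $O\subset\Omega$ and a constant $c_*>0$ such that the following hold.

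(i) Problem (1) has a unique global solution $\bar u$. It satisfies the growth condition (18) and has an M-multiplier.

Fix either (P) or (V), any $\kappa\ge0$, any sequence $\gamma\to\infty$, and any corresponding global minimizers. Then:

(ii) The controls $u_\gamma$ converge to $\bar u$ in $L^2(\Omega)$, and the multipliers $(p_\gamma,r_\gamma)$ are bounded in $H^1_0(\Omega)\times H^{-1}(\Omega)$. Every weak accumulation point $(\bar p,\bar r)$ is a C-multiplier with

$$\bar p\le-c_*\ \text{ a.e. on }O,\qquad\bar r|_O\ \text{ a nonzero nonnegative measure}.$$

In particular, it is not an M-multiplier. On $\Omega$, the functional $\bar r$ is neither nonnegative nor nonpositive.

(iii) No subsequence of $p_\gamma$ converges strongly in $H_0^1(\Omega)$ or in capacity.

*Proof.* We take the data of Section 3 with a sufficiently small $\varepsilon$, and set $O:=B_{2\ell}$ and $c_*:=\varepsilon^4/2$. Assertion (i) is Proposition 4.2. By Lemmas 5.1(i) and 2.2, the multipliers are bounded, and it suffices to consider a subsequence that converges weakly to a C-multiplier $(\bar p,\bar r)$.

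*Step 1: The function $\bar p-p_0$ is subharmonic in $D\setminus\Gamma$.* On $\Omega\setminus\overline D$ we have $\bar u=0<b$, and hence $\bar p=0$. Thus $\bar p-p_0\in H_0^1(D)$. By (9),

$$-\Delta(\bar p-p_0)=\bar r+\varepsilon\mu\,dS\quad\text{in }\Omega.\tag{24}$$

In particular, $\bar p-p_0$ is harmonic in $D\setminus(\Sigma_{-1}(0)\cup\Gamma\cup\Sigma_1(0))$.

Let $j=\pm1$. Lemma 5.1(i) and the mean value property give $|\bar p-p_0|\le C\varepsilon^2$ near the sphere $\partial B(m_j,R)$, whereas $p_0\ge c\varepsilon$ there. For small $\varepsilon$ we obtain $\bar p>0$ near this sphere.

Since $g=0$ in $B(m_j,R)$, both $\bar p^+$ and $\bar p^-$ are subharmonic in this ball by (5). The maximum principle gives $\bar p^-=0$ there, so $\bar p=\bar p^+$ is subharmonic. As $p_0$ is constant in the ball, the claim follows.

*Step 2: We have $\bar p\le-c_*$ on $O$.* Define the barrier

$$\pi_\gamma(x):=\min\Big(1,\ \sum_{k\in I_\gamma}\sum_{a\in X_k}\frac{\Phi(|x-a|)}{\Phi(2^{200}\delta_k)}\Big),\qquad x\in D.$$

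It is nonnegative, Lipschitz continuous and superharmonic. By Lemma 5.1(iii), it equals one on an open neighborhood of $\mathcal A(y_\gamma)\cap O$.

For large $k$ we have $\Phi(\delta_k)\le2^{200}\Phi(2^{200}\delta_k)$. Lemma 3.1 therefore gives $\pi_\gamma\le6\cdot2^{200}\cdot2^{-204}<\frac12$ outside the balls $B(a,d_k)$, $a\in X_k$, $k\in I_\gamma$. These balls lie in a shrinking neighborhood of $\Gamma$. Uniformly bounded superharmonic functions are precompact in $L^1(D)$. Along a further subsequence, $\pi_\gamma$ thus converges in $L^1(D)$ to a superharmonic function $\pi$ with $0\le\pi\le\frac12$.

Consider $\varphi_\gamma:=(p_\gamma-p_0-\varepsilon^4\pi_\gamma)^+$ on $O$, where $p_0=-\varepsilon^4$ and $y_\gamma-y_d=z_\gamma$. We claim that

$$-\Delta\varphi_\gamma\le|z_\gamma|\quad\text{in }O.$$

Near the contact set we have $\varphi_\gamma=p_\gamma^+$, and the inequality is (4). On the open set $O\setminus\mathcal A(y_\gamma)$ we have $r_\gamma=0$. There $-\Delta(p_\gamma-p_0-\varepsilon^4\pi_\gamma)\le z_\gamma$, and Kato's inequality applies. These two open sets cover $O$, which proves the claim.

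In the limit, $\varphi:=(\bar p-p_0-\varepsilon^4\pi)^+$ is subharmonic in $O$. By Step 1, it is also subharmonic in $D\setminus\Gamma$, and hence in all of $D$. Its means over the spheres $\partial B_s$ are nondecreasing in $s$. They tend to zero as $s\uparrow1$, because $0\le\varphi\le|\bar p-p_0|\in H_0^1(D)$. Thus $\varphi=0$, and on $O$ we obtain

$$\bar p\le-\varepsilon^4+\varepsilon^4\pi\le-c_*.$$

*Step 3: The defect.* Fix $\xi\in C_c^\infty(O)$ with $\xi=1$ on $B_\ell$. For large $\gamma$, the set $E_\gamma:=\{\lambda_\gamma>0\}\cap B_{3\ell}$ lies in $B_\ell$. Since $p_\gamma\in\mathcal K_\gamma$, we have $p_\gamma=0$ a.e. on $E_\gamma$. Hence $p_\gamma-\bar p\ge c_*$ a.e. on $E_\gamma$, and (22) gives

$$c_*\Lambda_\gamma\le\int_{B_{3\ell}}\lambda_\gamma\,\xi(p_\gamma-\bar p)\,dx\le C\Lambda_\gamma\|\nabla(\xi(p_\gamma-\bar p))\|.$$

This excludes strong convergence. Together with (5), it also yields

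$$\langle\bar r,\xi^2\bar p\rangle\le-(c_*/C)^2<0.$$

Thus $\bar r$ does not vanish on $O$. By (5), the function $-\bar p=\bar p^-$ is subharmonic on $O$, so $\bar r=-\Delta\bar p\ge0$ there. In particular, $\bar r$ is not nonpositive on $\Omega$.

If $\bar r$ were nonnegative on $\Omega$, then (24) and the strong maximum principle would give $\bar p-p_0>0$ a.e. in $\Omega$. This is impossible, since this function vanishes outside $D$. The proof of (ii) is complete.

Finally, suppose that $\varphi\in H_0^1(\Omega)$ satisfies $\varphi\ge1$ a.e. on $\{|p_\gamma-\bar p|\ge c_*\}$. Then $\varphi\ge1$ a.e. on $E_\gamma$, and (22) applied to $\xi\varphi$ gives $1\le C\|\nabla\varphi\|$. The capacities of these sets therefore stay away from zero. Since any limit in capacity would coincide with $\bar p$, this proves (iii). ∎

## 6 Conclusions and Comparisons

Theorem 5.2 limits the possible improvements of [7, Theorem 4.8] in two respects. In dimensions two and three, the weak convergence of the adjoint states cannot be replaced by strong convergence. Their limits also need not be M-multipliers. Neither conclusion can be recovered by assuming uniqueness or quadratic growth, by adding a proximal term, or by choosing the penalty parameters and global minimizers suitably. By Proposition 2.3, a defect cannot occur in dimension one, and in our example $\gamma\|\tilde u_\gamma-\bar u\|\to\infty$.

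The report version of [7] also asserts, through its Proposition 3.12, that the limiting multiplier $\bar r$ has a single sign. Theorem 5.2(ii) shows that this alternative fails. The C-stationarity conditions remain valid in the form of Lemma 2.2.

For the virtual control regularization, the hypothesis of convergence in capacity introduced in [12] can fail along every sequence of global minimizers. It cannot simply be omitted, since in our example the limits are then not M-multipliers.

These results concern the multipliers that the two methods produce. They do not decide whether every local minimizer of (1) has an M-multiplier. In our example the solution has one, and both methods miss it. The construction uses a nonconstant control bound and places the defect on a hypersurface. We do not know whether an example exists with a constant bound.
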